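\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Sharp limits of the maximum principle for monotone forward-backward stochastic difference systems on long horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: Ji and Liu proved a first order maximum principle for fully coupled forward-backward stochastic difference systems that are monotone with a constant $\alpha$. We study how far it can be strengthened uniformly in the horizon. The noise is i.i.d., the coefficients may be random, their first derivatives are bounded and Lipschitz with a large enough constant $L$, and the running cost contains a penalty $R|u|^2/2$. Suppose that the noise takes finitely many values, the least likely with probability $\pi_0$. Then a single $R$ makes the principle sufficient for all such systems and all horizons if and only if $\alpha>(1-\pi_0)/(2\sqrt{\pi_0})$. Below this threshold, the worst loss per period of a control satisfying the principle has the exact order $R^{-1-\gamma}$ as $R\to\infty$, where $\gamma=4\arsinh\alpha/(\log(1/\pi_0)-2\arsinh\alpha)$. For smooth coefficients with bounded derivatives, the cost along a bounded perturbation at one time has horizon-free H\"older bounds of every order below $1+\gamma$, and in general of no order above it. For Gaussian noise no value of $\alpha$ gives sufficiency: the worst loss lies between two powers $R^{-1-\gamma}$ with $\gamma=(2+o(1))\arsinh\alpha/\log L$ as $L\to\infty$.

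\textbf{Keywords}: forward-backward stochastic difference equations; monotone condition; maximum principle; sufficient condition; lower bound; higher order variations

\section{Introduction}

A maximum principle singles out candidates for an optimal control, and its value depends on how good these candidates are. For forward-backward stochastic control systems in continuous time the principle goes back to Peng \cite{p93}. Wu \cite{w98} treated fully coupled systems, for which Hu and Peng \cite{hp95} had introduced the monotone condition. In discrete time, Lin and Zhang \cite{lz15} considered forward systems, and Ji and Liu \cite{jl18} obtained the principle for systems governed by forward-backward stochastic difference equations (FBS$\Delta$Es). Their result is a necessary condition, derived from a first order expansion of the cost.

Sufficient conditions for fully coupled FBS$\Delta$Es were later given by Niu, Moon and Meng \cite{nmm25} and, on an infinite horizon, by Chen and Zhang \cite{cz26}, who assume that the Hamiltonian is jointly convex in the state and the control. Convexity is a severe restriction on nonlinear dynamics, because the coefficients are multiplied by adjoint variables of unknown size and sign. For forward systems a common substitute is a running cost that is sufficiently convex in the control (see, e.g., \cite{rsz22}). The monotone condition gives a stability estimate that is independent of the horizon. One may therefore expect that a large control penalty makes the principle of \cite{jl18} sufficient on every horizon, and that the expansion behind it continues to higher orders with uniform constants. In this paper we find the limits of both expectations.

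We work with the fully coupled system of \cite{jl18},
\begin{equation}\label{state}
\left\{
\begin{array}{rcl}
\Delta X_t&=&b(t,X_t,Y_t,Z_t,u_t)+\sigma(t,X_t,Y_t,Z_t,u_t)\Delta W_t,\\
\Delta Y_t&=&-f(t+1,X_{t+1},Y_{t+1},Z_{t+1},u_{t+1})+Z_t\Delta W_t+\Delta N_t,\\
X_0&=&x_0,\qquad Y_T=y_T,
\end{array}\right.
\end{equation}
where $\Delta X_t=X_{t+1}-X_t$, and with the cost functionals
\begin{equation}\label{cost}
\begin{aligned}
J(u)&=\E\Big[\sum_{t=0}^{T-1}l(t,X_t,Y_t,Z_t,u_t)+h(X_T)\Big],\\
J_R(u)&=J(u)+\frac R2\,\E\sum_{t=0}^{T-1}|u_t|^2 .
\end{aligned}
\end{equation}
The increments of $W$ are i.i.d., the control domains are convex, and the system is monotone with constant $\alpha$. The first derivatives of the data are bounded by $L$ and $L$-Lipschitz. A control that satisfies the maximum principle for $J_R$ is called an \emph{extremal}. We write $G(R)$ for the largest loss per period of an extremal, over all such problems and all horizons.

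Let $\pi_0$ be the smallest probability of a value of $\Delta W_t$ if there are finitely many values, and let $\pi_0=0$ otherwise. Put $\rho=\sqrt{1+\alpha^2}-\alpha=e^{-\arsinh\alpha}$ and, when $\pi_0>0$,
\begin{equation}\label{constants}
\alpha_0=\frac{1-\pi_0}{2\sqrt{\pi_0}},\qquad
\beta=\frac{\rho}{\sqrt{\pi_0}},\qquad
\gamma=\frac{4\arsinh\alpha}{\log(1/\pi_0)-2\arsinh\alpha}.
\end{equation}
The conditions $\beta>1$ and $\alpha<\alpha_0$ are equivalent, and in that case $\beta^\gamma=\rho^{-2}$. We set $\gamma=\infty$ when $\alpha\geq\alpha_0$. For fair coin tossing, $\alpha_0=1/\sqrt8$.

Our results are as follows. The lower bounds require $L$ to be large enough.
\begin{itemize}
\item Let $\pi_0>0$. The penalty needed for sufficiency on the horizon $T$ has the order $1+\beta+\dots+\beta^T$. For large $R$, the loss $G(R)$ is zero if $\alpha>\alpha_0$, positive and exponentially small if $\alpha=\alpha_0$, and of the order $R^{-1-\gamma}$ if $\alpha<\alpha_0$ (Theorem \ref{thm-finite}).
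\item Let $\pi_0=0$. However large $\alpha$ is, the exponent of $G(R)$ approaches the trivial value $-1$ as $L\to\infty$. For atomless noise with finite moments of all orders, it does so at the rate $2\arsinh\alpha/\log L$ (Theorem \ref{thm-infinite}).
\item Let the data be smooth with bounded derivatives, and perturb the control at one time in a bounded direction. If $\pi_0>0$, the cost has H\"older bounds of order $\tau$, uniformly in $T$, for $\tau<1+\gamma$. Such bounds can fail for every $\tau>1+\gamma$, and for every $\tau>1$ if $\pi_0=0$ (Theorem \ref{thm-smooth}).
\end{itemize}
We know of no earlier result that identifies these thresholds or exponents. The coefficients of our examples depend on the last increment of $W$, as \cite{jl18} permits. For fair coin tossing they can be taken deterministic.

The proofs use two devices. The first is a quadratic form, built on the product rule of \cite{jl18}, whose conditional mean contracts by the factor $\rho^2$ in each period. This factor does not involve $L$. The second is a monotone system that attains this factor and sends everything that remains to a prescribed event of small probability. Its adjoint variable grows geometrically along runs of that event.

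Several ingredients are familiar. Exponential decay of sensitivities is known for band matrices \cite{dms84}, for linear-quadratic problems on scenario trees \cite{sna22} and for deterministic Pontryagin systems \cite{hs26}. That a random affine recursion can contract on average and still have power tails is due to Kesten \cite{k73}. A limited gain of integrability under a coercivity condition is the theme of Meyers' estimate \cite{m63}, and Weierstrass functions are known to arise as invariant graphs of smooth maps \cite{kmy84}.

Section 2 fixes the assumptions and records the duality relation. Section 3 contains the estimates for linear systems. Sufficiency is treated in Section 4 and higher order variations in Section 5.

\section{Preliminaries and model formulation}

Let $\Delta W_0,\Delta W_1,\dots$ be independent copies of an $\R^d$-valued random variable $\xi$ with mean zero and identity covariance. Let $\F_t$ be generated by $\Delta W_0,\dots,\Delta W_{t-1}$, and write $\E_t=\E[\,\cdot\,|\F_t]$. With $^*$ for transposition, put
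\[
w_t=(1,\Delta W_t^*)^*\in\R^{1+d},\qquad\text{so that}\qquad \E_t[w_tw_t^*]=I .
\]
Vector and matrix variables carry the Euclidean inner product, and linear maps between them carry the operator norm. The $L^\nu$ norm is $\|\cdot\|_\nu$. For a process we write $\|u\|^2=\sum_t\E|u_t|^2$. An admissible control is an adapted square integrable process with $u_t\in U_t$ for $0\le t<T$, where $U_t\subset\R^r$ is nonempty and convex.

The processes $X,Y$ take values in $\R^n$, $y_T$ is square integrable, and $N$ is a martingale strongly orthogonal to $W$. Set
\[
\eta=(y,z)\in\R^{n\times(1+d)},\qquad\lambda=(x,\eta),\qquad A=(-f,b,\sigma),\qquad D\lambda=(x,-\eta).
\]
As $X_0$ and $Y_T$ are prescribed, we regard the data at time $0$ as functions of $(\eta,u)$, with $f(0)=0$, and the data at time $T$ as functions of $x$ alone. At time $T$ we use the conventions $\lambda_T=X_T$, $D\lambda_T=\lambda_T$, $A(T)=-f(T)$ and $l(T)=h$. Sums over $t$ run from $0$ to $T$ unless indicated otherwise.

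\begin{assumption}\label{as-smooth}
The maps $A$ and $l$ are adapted and square integrable at the origin. They are differentiable in $(\lambda,u)$, and their derivatives are bounded by $L$ and $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as-mono}
For a constant $\alpha\in(0,L]$ and all $t,u,\lambda_1,\lambda_2$, with $x_1=x_2$ if $t=0$,
\[
\ip{A(t,\lambda_1,u)-A(t,\lambda_2,u)}{\lambda_1-\lambda_2}\le-\alpha|\lambda_1-\lambda_2|^2\qquad\text{a.s.}
\]
\end{assumption}

These are the conditions on the data in \cite{jl18}, with Lipschitz derivatives in place of continuous ones. Below, $c$ and $C$ are positive constants depending on $\alpha$, $L$, the law of $\xi$ and any exponents in the statement. They never depend on $T$, $n$, $r$ or $R$.

For processes $\lambda_t$ and $A_t=(-f_t,b_t,\sigma_t)$, put
\[
V_t=Y_t+f_t,\qquad\chi_t=(X_t+b_t,\sigma_t).
\]
The difference equations in (\ref{state}) are then equivalent to
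\begin{equation}\label{kin}
X_{t+1}=\chi_tw_t,\qquad\eta_t=\E_t[V_{t+1}w_t^*],\qquad 0\le t<T,
\end{equation}
with $\Delta N_t=V_{t+1}-\eta_tw_t$. In this notation the product rule of \cite{jl18} reads
\begin{equation}\label{product}
\E_t\ip{X_{t+1}}{V_{t+1}}=\ip{\chi_t}{\eta_t}=\ip{X_t}{V_t}+\ip{A_t}{\lambda_t}.
\end{equation}
We call $(\lambda,A)$ a \emph{null pair} if it is adapted, square integrable and satisfies (\ref{kin}) with $X_0=0$ and $Y_T=0$. For a null pair, $V_T=-A_T$.

\begin{lemma}\label{lem-dual}
Any two null pairs satisfy
\begin{equation}\label{dual}
\sum_t\E\ip{A_t}{\lambda_t}=0,\qquad
\sum_t\E\ip{A_t}{D\lambda'_t}=\sum_t\E\ip{A'_t}{D\lambda_t}.
\end{equation}
\end{lemma}

\begin{proof}
The first identity is the sum of (\ref{product}). For the second, (\ref{kin}) gives
\[
\E_t\ip{X_{t+1}}{V'_{t+1}}=\ip{\chi_t}{\eta'_t}=\ip{X_t}{V'_t}-\ip{X_t}{f'_t}+\ip{(b_t,\sigma_t)}{\eta'_t}.
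\]
Subtract the same equality with the two pairs exchanged, and sum over $t<T$.
\end{proof}

Solvability is proved in \cite{jl19}, and the stability argument below is that of \cite{jl18}. Both are written there for $d=1$, so we include a proof.

\begin{lemma}\label{lem-exist}
Under Assumptions \ref{as-smooth} and \ref{as-mono}, (\ref{state}) has a unique square integrable solution for each admissible control. The solutions for $u$ and $\bar u$ satisfy $\|\lambda-\bar\lambda\|\le(L/\alpha)\|u-\bar u\|$.
\end{lemma}

\begin{proof}
Consider the Hilbert space of adapted square integrable $(\chi_t,\eta_t)_{t<T}$. Define $X_{t+1}=\chi_tw_t$, evaluate $A$ along the resulting $\lambda$, and put
\[
\mathcal A(\chi,\eta)_t=\big(\E_t[V_{t+1}w_t^*]-\eta_t,\ \chi_t-(X_t+b_t,\sigma_t)\big).
\]
The zeros of $\mathcal A$ are the solutions. The map $\mathcal A$ is Lipschitz. With hats for differences,
\[
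\ip{\widehat{\mathcal A}}{(\hat\chi,\hat\eta)}=-\sum_t\E\ip{\hat A_t}{\hat\lambda_t}\ge\alpha\|\hat\lambda\|^2=\alpha(\|\hat\chi\|^2+\|\hat\eta\|^2).
\]
Hence $I-\epsilon\mathcal A$ is a contraction for small $\epsilon>0$, and $\mathcal A$ has exactly one zero. For two controls, the difference of the solutions is a null pair, and the first identity in (\ref{dual}) yields $\alpha\|\hat\lambda\|^2\le L\|\hat u\|\|\hat\lambda\|$.
\end{proof}

Let $\mu=(k,p,q)$, with $\mu_T=k_T$, and define the Hamiltonian
\[
H(t,\lambda,u,\mu)=\ip{A(t,\lambda,u)}{\mu}-l(t,\lambda,u).
\]
Along a control $\bar u$ and its trajectory $\bar\lambda$, the adjoint equation is
\begin{equation}\label{adjoint}
\left\{
\begin{array}{rcl}
\Delta p_t&=&-H_x(t+1)+q_t\Delta W_t+\Delta Q_t,\\
\Delta k_t&=&-H_y(t)-H_z(t)\Delta W_t,\\
k_0&=&0,\qquad p_T=0,
\end{array}\right.
\end{equation}
where $Q$ is a martingale strongly orthogonal to $W$. This is the equation of \cite{jl18}, with the terminal value $-h_x$ moved into $H_x(T)$. It says that $(D\mu,DH_\lambda)$ is a null pair. Since
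\begin{equation}\label{adjoint-linear}
DH_\lambda=(DA_\lambda^*D)\,D\mu-Dl_\lambda ,
\end{equation}
it is a linear system that is monotone with the same constant $\alpha$. By the proof of Lemma \ref{lem-exist} it has a unique solution.

\begin{definition}\label{def}
An admissible control $\bar u$ is an extremal of $J_R$ if
\begin{equation}\label{mp}
\ip{H_u(t)-R\bar u_t}{v-\bar u_t}\le0\qquad\text{a.s., for all }v\in U_t,\ 0\le t<T .
\end{equation}
Fix $\alpha$, $L$ and the law of $\xi$, and consider all problems satisfying Assumptions \ref{as-smooth} and \ref{as-mono}, in all dimensions $n,r$. Set
\[
G(R)=\sup\ \frac1T\Big(J_R(\bar u)-\inf_uJ_R(u)\Big),
\]
where the supremum is over all horizons, problems and extremals. Let $R_T$ be the infimum of those $R_0\geq0$ such that, for each $R\ge R_0$, all extremals of all problems with horizon $T$ are optimal.
\end{definition}

Condition (\ref{mp}) is the maximum principle of \cite{jl18} for the running cost $l+R|u|^2/2$.

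\section{Estimates for the linear FBS$\Delta$E system}

In this section $(\lambda,A)$ is the null pair determined by
\begin{equation}\label{linear}
A_t=B_t\lambda_t+s_t,\qquad |B_t|\le L,\qquad\ip{B_t\lambda}{\lambda}\le-\alpha|\lambda|^2,\qquad0\le t\le T,
\end{equation}
where $B$ is adapted and the source $s$ is adapted and square integrable. Since $X_0=0$, only the $\eta\eta$ block of $B_0$ affects the solution, and we may complete it by the $xx$ block $-\alpha I$. So (\ref{linear}) covers both the variational equation and the adjoint equation (\ref{adjoint-linear}).

Put $\Lambda=(1+L)^2/\alpha$. The number $\rho$ satisfies $1-\rho^2=2\alpha\rho$, and therefore
\begin{equation}\label{square}
\rho^2\big(\ip\chi\eta+\alpha|\eta|^2\big)-\big(\ip\chi\eta-\alpha|\chi|^2\big)=\alpha|\chi-\rho\eta|^2\ge0 .
\end{equation}

\begin{lemma}\label{lem-ric}
There are $\F_t$-measurable linear maps $P_t,\Phi_t,\Psi_t$, independent of $s$, and $\F_t$-measurable square integrable $V_t^0,\chi_t^0,\eta_t^0$, linear in $(s_t,\dots,s_T)$, with the following property. From any initial time and initial value, the solution of (\ref{kin}), (\ref{linear}) with $Y_T=0$ is given by
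\[
V_t=P_tX_t+V_t^0,\qquad\chi_t=\Phi_tX_t+\chi_t^0,\qquad\eta_t=\Psi_tX_t+\eta_t^0 .
\]
Moreover $|P_t|\le\Lambda$, the form $\En_t(x)=\ip{x}{P_tx}-\alpha|x|^2$ is nonnegative, and for $t<T$
\begin{equation}\label{energy}
\alpha\big(|\Phi_tx|^2+|\Psi_tx|^2\big)\le\En_t(x),\qquad
\E_t\,\En_{t+1}\big((\Phi_tx)w_t\big)\le\rho^2\En_t(x).
\end{equation}
\end{lemma}

\begin{proof}
Start with $P_T=-B_T$ and $V_T^0=-s_T$, and suppose that $P_{t+1}$ and $V_{t+1}^0$ have been found. Then (\ref{kin}) gives
\[
\eta_t=\mathcal P\chi_t+\E_t[V_{t+1}^0w_t^*],\qquad\mathcal P\chi:=\E_t[P_{t+1}\chi w_tw_t^*].
\]
As $\ip{\mathcal P\chi}{\chi'}=\E_t\ip{P_{t+1}\chi w_t}{\chi'w_t}$, we have $|\mathcal P|\le\Lambda$ and $\ip{\mathcal P\chi}{\chi}\ge\alpha|\chi|^2$. By (\ref{linear}), $\chi_t+\mathcal K\eta_t$ is a bounded linear function of $(X_t,s_t)$, where $-\mathcal K$ is the $\eta\eta$ block of $B_t$. If $(I+\mathcal P\mathcal K)\eta=g$, then
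\[
\alpha|\eta|^2\le\ip{\eta}{\mathcal K\eta}+\ip{\mathcal P\mathcal K\eta}{\mathcal K\eta}=\ip g{\mathcal K\eta}\le L|g||\eta|.
\]
So $I+\mathcal P\mathcal K$ has a bounded inverse. This determines $\eta_t$, $\chi_t$ and $V_t$ in the stated form.

Now let $\chi=\Phi_tx$, $\eta=\Psi_tx$ and $\lambda=(x,\eta)$. Then $\eta=\mathcal P\chi$, and (\ref{product}) gives
\[
\En_t(x)\ge\ip\chi\eta+\alpha|\eta|^2\ge\alpha(|\chi|^2+|\eta|^2).
\]
In particular $\alpha|\lambda|^2\le|x||P_tx|$. Together with $|P_tx|\le(1+L)|\lambda|$, this shows $|P_t|\le\Lambda$. Finally, by (\ref{square}),
\[
\E_t\,\En_{t+1}(\chi w_t)=\ip\chi\eta-\alpha|\chi|^2\le\rho^2\big(\ip\chi\eta+\alpha|\eta|^2\big)\le\rho^2\En_t(x),
\]
and the induction continues.
\end{proof}

\begin{lemma}\label{lem-offset}
We have $|\chi_t^0|+|\eta_t^0|\le C\sum_{j=t}^T\rho^{\,j-t}(\E_t|s_j|^2)^{1/2}$.
\end{lemma}

\begin{proof}
By linearity we may assume that only $s_j$ is nonzero. Take the solution starting from $X_t=0$, so that $(\chi_t,\eta_t)=(\chi_t^0,\eta_t^0)$. Summing (\ref{product}) from time $t$ gives $\alpha\sum_{i\ge t}\E_t|\lambda_i|^2\le\E_t[|s_j||\lambda_j|]$. Hence
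\begin{equation}\label{cond-stab}
\sum_{i\ge t}\E_t|\lambda_i|^2\le\alpha^{-2}\,\E_t|s_j|^2 ,
\end{equation}
which settles the case $j=t$.

For $j>t$ put $F_i=\E_t[\alpha|X_i|^2-\ip{X_i}{V_i}]$. When $t\le i<j$, we apply (\ref{product}) and then (\ref{square}) with $(-\eta_i,\chi_i)$ in place of $(\chi,\eta)$:
\[
F_i\le\E_t\big[-\ip{\chi_i}{\eta_i}-\alpha|\eta_i|^2\big]\le\rho^2\,\E_t\big[-\ip{\chi_i}{\eta_i}+\alpha|\chi_i|^2\big]=\rho^2F_{i+1}.
\]
Since $F_t=0$, the first inequality shows that $F_{t+1}\ge\alpha(|\chi_t|^2+|\eta_t|^2)$. By (\ref{cond-stab}), $F_j\le C\,\E_t|s_j|^2$. The claim follows from $F_{t+1}\le\rho^{2(j-t-1)}F_j$.
\end{proof}

Return to the null pair, and define
\[
S_t=\En_t(X_t)^{1/2},\qquad M_{t+1}=\En_{t+1}\big((\Phi_tX_t)w_t\big)^{1/2}\big/S_t .
\]
If $S_t=0$, then $\Phi_tX_t=0$ and we put $M_{t+1}=0$. The square root of $\En_{t+1}$ is a seminorm, so Lemma \ref{lem-ric} gives $S_0=0$ and
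\begin{gather}
S_{t+1}\le M_{t+1}S_t+\Lambda^{1/2}|\chi_t^0||w_t|,\qquad
|\chi_t|+|\eta_t|\le CS_t+|\chi_t^0|+|\eta_t^0|,\label{rec}\\
\E_tM_{t+1}^2\le\rho^2,\qquad M_{t+1}\le\frac{1+L}\alpha|w_t|.\label{mult}
\end{gather}
If $\pi_0>0$, each value of $\Delta W_t$ has probability at least $\pi_0$. The first bound in (\ref{mult}) then implies
\begin{equation}\label{mult-beta}
M_{t+1}\le\beta .
\end{equation}

\begin{theorem}\label{thm-green}
In each of the following cases there is $\bar\rho<1$, with the same dependence as $C$, such that
\begin{equation}\label{green}
\|\lambda_t\|_\nu\le C\sum_{j=0}^T\bar\rho^{\,|t-j|}\|s_j\|_\nu .
\end{equation}
\begin{enumerate}
\item[(a)] $\nu=2$.
\item[(b)] $\pi_0>0$, and $\nu$ or its conjugate exponent belongs to $[2,2+\gamma)$.
\item[(c)] $\E|\xi|^{\bar\nu}<\infty$ for some $\bar\nu>2$, and
\[
0\le\nu-2<\frac{2(\bar\nu-2)\arsinh\alpha}{2\arsinh\alpha+\bar\nu\log\big((1+L)\|w_0\|_{\bar\nu}/\alpha\big)} .
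\]
\end{enumerate}
\end{theorem}

\begin{proof}
First let $\nu\ge2$. We claim that $\E_tM_{t+1}^\nu\le\bar\rho^{\,\nu}$ for some $\bar\rho\in[\rho,1)$. In case (a) this is (\ref{mult}). In case (b), $\E_tM_{t+1}^\nu\le\beta^{\nu-2}\rho^2<1$. In case (c), H\"older's inequality with $\vartheta=(\nu-2)/(\bar\nu-2)$ gives
\[
\E_tM_{t+1}^\nu\le\rho^{2(1-\vartheta)}\big((1+L)\|w_0\|_{\bar\nu}/\alpha\big)^{\bar\nu\vartheta}<1 .
\]
By (\ref{rec}), Lemma \ref{lem-offset} and Jensen's inequality,
\[
\|S_{t+1}\|_\nu\le\bar\rho\,\|S_t\|_\nu+C\sum_{j\ge t}\bar\rho^{\,j-t}\|s_j\|_\nu .
\]
Iterate this, and use $\sum_{i\le\min(t,j)}\bar\rho^{\,t+j-2i}\le C\bar\rho^{\,|t-j|}$. We find that $\|S_t\|_\nu$ is bounded by the right side of (\ref{green}). By (\ref{rec}), so are $\|\eta_t\|_\nu$ and $\|X_t\|_\nu\le\|\chi_{t-1}\|_\nu\|w_0\|_\nu$.

Now let $\nu<2$ in case (b), with conjugate exponent $\nu'$. The maps $DB_t^*D$ also satisfy the conditions in (\ref{linear}). Let $\lambda'$ solve that system with a source $s'_t$ at the single time $t$. By (\ref{dual}) and the case already proved,
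\[
\E\ip{s'_t}{D\lambda_t}=\sum_j\E\ip{s_j}{D\lambda'_j}\le C\sum_j\bar\rho^{\,|t-j|}\|s_j\|_\nu\|s'_t\|_{\nu'} .
\]
Taking the supremum over $s'_t$ gives (\ref{green}).
\end{proof}

The exact order of $G(R)$ requires a tail estimate at the endpoint $\nu=2+\gamma$.

\begin{lemma}\label{lem-tail}
Let $\pi_0>0$ and $|s_t|\le L$ for all $t$. Then $|\lambda_t|\le C\sum_{j=0}^T\beta^j$, and for $K\ge C$,
\[
\E\big[(|\lambda_t|-K)_+^2\big]\le
\begin{cases}
Ce^{-cK},&\beta=1,\\
CK^{-\gamma},&\beta>1.
\end{cases}
\]
\end{lemma}

\begin{proof}
Here $w_t$ is bounded, and so are $\chi_t^0$ and $\eta_t^0$ by Lemma \ref{lem-offset}. Put $\Pi_{t,0}=1$, $\Pi_{t,j}=M_tM_{t-1}\cdots M_{t-j+1}$ for $1\le j\le t$, and $\Pi_{t,j}=0$ otherwise. By (\ref{rec})--(\ref{mult-beta}),
\[
|\lambda_t|\le C_1\sum_{j\ge0}(\Pi_{t,j}+\Pi_{t-1,j}),\qquad\Pi_{t,j}\le\beta^j,\qquad\|\Pi_{t,j}\|_2\le\rho^j .
\]
This gives the first claim. For the second, let $j_0$ be the largest integer with $2C_1\sum_{j\le j_0}\beta^j\le K$. Then $(|\lambda_t|-K)_+$ is bounded by the terms with $j>j_0$, so its second moment is at most $C\rho^{2j_0}$. If $\beta=1$, then $j_0\ge cK$. If $\beta>1$, then $\beta^{j_0}\ge cK$ and $\rho^{2j_0}=\beta^{-\gamma j_0}$.
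\end{proof}

\section{Sufficiency of the maximum principle}

We first bound the loss of an extremal by the tail of its adjoint process.

\begin{lemma}\label{lem-ver}
Under Assumptions \ref{as-smooth} and \ref{as-mono} there is $C_0=C_0(\alpha,L)$ such that, for $R\ge8C_0$ and $K=R/(8C_0)$, every extremal $\bar u$ satisfies
\[
J_R(\bar u)-\inf_uJ_R(u)\le\frac{C_0^2}R\sum_t\E\big[(|\mu_t|-K)_+^2\big].
\]
If the right side vanishes, $\bar u$ is the only optimal control.
\end{lemma}

\begin{proof}
Let $u$ be admissible, put $\Theta=(\lambda,u)$, and let hats denote differences from the values along $\bar u$. Apply (\ref{dual}) to $(\hat\lambda,\hat A)$ and $(D\mu,DH_\lambda)$. This gives $\sum_t\E\ip{\hat A_t}{\mu_t}=\sum_t\E\ip{H_\lambda(t)}{\hat\lambda_t}$. Hence
\[
J(u)-J(\bar u)=-\sum_{t<T}\E\ip{H_u(t)}{\hat u_t}-\sum_t\E\,\mathcal R_t ,
\]
where $\mathcal R_t=H(t,\Theta_t,\mu_t)-H(t,\bar\Theta_t,\mu_t)-\ip{H_\Theta(t)}{\hat\Theta_t}$. By Assumption \ref{as-smooth},
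\[
|\mathcal R_t|\le2L(1+|\mu_t|)\min\big(|\hat\Theta_t|^2,|\hat\Theta_t|\big)
\le2L(1+K)|\hat\Theta_t|^2+2L(|\mu_t|-K)_+|\hat\Theta_t| .
\]
Lemma \ref{lem-exist} gives $\|\hat\Theta\|^2\le(1+L^2/\alpha^2)\|\hat u\|^2$. Take $C_0=2L(1+L^2/\alpha^2)$. Adding the penalty and using (\ref{mp}), we obtain
\[
J_R(u)-J_R(\bar u)\ge\Big(\frac R2-C_0(1+K)\Big)\|\hat u\|^2-C_0\big\|(|\mu|-K)_+\big\|\,\|\hat u\| .
\]
The coefficient of $\|\hat u\|^2$ is at least $R/4$. Minimizing over $\|\hat u\|$ proves both claims.
\end{proof}

Next we construct a scalar system for which the estimates of Section 3 are attained. Let $E\subset\R^d$ be a Borel set with
\[
\theta=\PP(\xi\in E)\in(0,1),\qquad\operatorname{diam}E\le\delta<1 .
\]
Put $I_0=0$ and $I_t=1_E(\Delta W_{t-1})$. Let $\kappa$ be the largest eigenvalue of $\E[I_1w_0w_0^*]$, and let $e$ be a unit row eigenvector for it. The upper left entry of this matrix is $\theta$, so $\theta\le\kappa\le1$. With $e_0=(1,0,\dots,0)$, set
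\[
c_E=\frac{\alpha+\rho}{\sqrt\kappa},\qquad g_t=c_EI_te-e_0,\qquad
\phi_t=\frac{\rho}{\sqrt\kappa}\,ew_t,\qquad\beta_E=\frac{(1-\delta)\rho}{\sqrt\theta}.
\]
The mean square of $ew_t$ given $\Delta W_t\in E$ is $\kappa/\theta\ge1$, and its oscillation on that event is at most $\delta$. We can therefore choose the sign of $e$ so that
\begin{equation}\label{phi}
\phi_t\ge\beta_E\qquad\text{on }\{I_{t+1}=1\}.
\end{equation}
For $n=1$ define
\begin{equation}\label{B}
B_t(x,\eta)=\big(-\alpha x-\ip{g_t}\eta,\ xg_t-\alpha\eta\big)\quad(t<T),\qquad B_T=-1/\rho .
\end{equation}
The map $B_t+\alpha I$ is skew-symmetric for $t<T$, and $1/\rho=2\alpha+\rho$. So $B$ is monotone with constant $\alpha$. Also $DB_t^*D=B_t$.

Given real numbers $a_0,\dots,a_{T-1}$ and $a_T=0$, put
\begin{gather*}
l^a(t,\lambda)=a_t\big(\ip e\eta-\kappa^{-1/2}I_tx\big),\\
k_0^a=0,\qquad k_{t+1}^a=\phi_t\big(I_tk_t^a+a_t/c_E\big).
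\end{gather*}

\begin{lemma}\label{lem-ex}
Consider (\ref{linear}) with the coefficients (\ref{B}).
\begin{enumerate}
\item[(i)] For the source $s_t=-Dl^a_\lambda(t)=a_t(\kappa^{-1/2}I_t,\,e)$, the solution has $X=k^a$.
\item[(ii)] If the source instead adds an adapted square integrable term $\zeta_t$ to $f_t$ for $1\le t<T$, then
\[
\sum_t\E\,l^a(t,\lambda_t)=\sum_{t=1}^{T-1}\E[k_t^a\zeta_t].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $X_t=k_t^a$ and $\eta_t=(c_EI_tX_t+a_t)e/(\alpha+\rho)$. For $t<T$ the definitions of $\chi_t$ and $V_t$ give
\begin{align*}
\chi_t&=(c_EI_tX_t+a_t)e-\alpha\eta_t=\rho\eta_t,\\
V_t&=\alpha X_t+c_EI_t\ip e{\eta_t}-\kappa^{-1/2}I_ta_t=\Big(\alpha+\frac{\alpha+\rho}\kappa I_t\Big)X_t ,
\end{align*}
and $V_T=X_T/\rho$. Thus $\chi_tw_t=k_{t+1}^a$. The row $\chi_t$ is a multiple of the eigenvector $e$, so
\[
\E_t[V_{t+1}w_t^*]=(2\alpha+\rho)\chi_t=\chi_t/\rho=\eta_t .
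\]
Hence (\ref{kin}) holds.

(ii) Apply the second identity in (\ref{dual}) to this solution and the one in (i). The terms with $B$ cancel because $DB_t^*D=B_t$, and the source terms give the claim.
\end{proof}

\begin{lemma}\label{lem-lower}
There is $C_\alpha$, depending only on $\alpha$, such that the following holds for $L\ge C_\alpha\theta^{-1/2}$. For each $T$ there is a problem satisfying Assumptions \ref{as-smooth} and \ref{as-mono}, with $n=r=1$ and $U_t=[-1,1]$, in which $\bar u=0$ is an extremal for every $R$. If $1\le j<T$ and $0<c_ER\le\beta_E+\dots+\beta_E^j$, then
\begin{equation}\label{lower}
J_R(0)-\inf_uJ_R(u)\ge\frac R2(T-j)(1-\theta)\theta^j .
\end{equation}
If $\beta_E>1$, it follows that for $R\ge1$, with $c$ depending also on $E$ and $\delta$,
\begin{equation}\label{lower-power}
G(R)\ge cR^{-1-\gamma_E},\qquad
\gamma_E:=\frac{2\arsinh\alpha-2\log(1-\delta)}{\log\beta_E}.
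\end{equation}
\end{lemma}

\begin{proof}
Let $\psi(u)=u^3$ on $[-1,1]$, extended to a $C^1$ function that is affine on either side of this interval. Take $x_0=y_T=0$ and the coefficients (\ref{B}), and add $\psi(u)$ to $f(t)$ for $1\le t<T$. Take the cost $l^a$ with $a_t=1$ for $t<T$. Since $\kappa\ge\theta$, Assumption \ref{as-smooth} holds with the constant $C_\alpha\theta^{-1/2}$.

By Lemma \ref{lem-ex}(i) the adjoint variable is $k=k^a$. As $\psi'(0)=0$, we have $H_u=0$ along $\bar u=0$, which is therefore an extremal. By Lemma \ref{lem-ex}(ii) and $k_0=0$,
\begin{equation}\label{cubic}
J_R(u)-J_R(0)=\sum_{t<T}\E\Big[\frac R2u_t^2+k_tu_t^3\Big].
\end{equation}
Let $j\le t<T$. The event $\{I_{t-j}=0,\ I_{t-j+1}=\dots=I_t=1\}$ has probability at least $(1-\theta)\theta^j$. On it, (\ref{phi}) gives $k_t\ge(\beta_E+\dots+\beta_E^j)/c_E\ge R$. The control $u_t=-1_{\{k_t\ge R\}}$ now yields (\ref{lower}).

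For (\ref{lower-power}), let $j\geq1$ be the least integer with $\beta_E^j\ge c_ER$, and take $T=2j$. Since $\theta=\beta_E^{-2-\gamma_E}$, we have $\theta^j\ge\theta(c_ER)^{-2-\gamma_E}$.
\end{proof}

The upper and lower bounds match.

\begin{theorem}\label{thm-finite}
Let $\pi_0>0$ and $L\ge C_\alpha\pi_0^{-1/2}$, and let $\alpha_0,\beta,\gamma$ be given by (\ref{constants}). For $T\ge2$,
\[
c\sum_{j=0}^T\beta^j\le R_T\le C\sum_{j=0}^T\beta^j .
\]
For all sufficiently large $R$:
\begin{enumerate}
\item[(i)] if $\alpha>\alpha_0$, then $G(R)=0$, and any extremal is the unique optimal control;
\item[(ii)] if $\alpha=\alpha_0$, then $e^{-CR}\le G(R)\le e^{-cR}$;
\item[(iii)] if $\alpha<\alpha_0$, then $cR^{-1-\gamma}\le G(R)\le CR^{-1-\gamma}$.
\end{enumerate}
The upper bounds hold for every $L$.
\end{theorem}

\begin{proof}
By (\ref{adjoint-linear}), $D\mu$ solves a system (\ref{linear}) with $|s_t|\le L$. All the upper bounds, and (i), follow from Lemmas \ref{lem-tail} and \ref{lem-ver}.

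For the lower bounds let $E$ be a single point of probability $\pi_0$ and let $\delta=0$. Then $\beta_E=\beta$, and $\gamma_E=\gamma$ if $\beta>1$. Taking $j=T-1$ in (\ref{lower}) gives $R_T\ge(\beta+\dots+\beta^{T-1})/c_E$. If $\beta=1$, take $j=\lceil c_ER\rceil$ and $T=2j$ in (\ref{lower}). If $\beta>1$, use (\ref{lower-power}).
\end{proof}

\begin{theorem}\label{thm-infinite}
Let $\pi_0=0$, $\alpha>0$ and $\epsilon\in(0,1)$. There is $L_0$ such that, for each $L\ge L_0$ and all sufficiently large $R$,
\[
R^{-1-\epsilon}\le G(R)\le CR^{-1}.
\]
If moreover $\xi$ has no atoms and has finite moments of all orders, then $L_0$ can be chosen so that, for each $L\ge L_0$ and all sufficiently large $R$,
\[
R^{-1-(2+\epsilon)\arsinh\alpha/\log L}\le G(R)\le R^{-1-(2-\epsilon)\arsinh\alpha/\log L}.
\]
\end{theorem}

\begin{proof}
If Theorem \ref{thm-green} applies with an exponent $\nu\ge2$, then $\|\mu_t\|_\nu\le C$, and so $\E[(|\mu_t|-K)_+^2]\le CK^{2-\nu}$. Lemma \ref{lem-ver} gives $G(R)\le CR^{1-\nu}$. The choice $\nu=2$ is the first upper bound. The bound on $\nu-2$ in case (c), multiplied by $\log L$, tends to $2(1-2/\bar\nu)\arsinh\alpha$ as $L\to\infty$. Taking first $\bar\nu$ and then $L$ large gives the second upper bound.

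The support of $\xi$ is infinite, so there are arbitrarily many disjoint balls of positive probability and diameter at most $1/2$. Hence we can take $\delta=1/2$ and $\theta$ as small as we please. As $\gamma_E\to0$ when $\theta\to0$, (\ref{lower-power}) gives the first lower bound.

If $\xi$ has no atoms, fix $\delta>0$ and a ball of diameter $\delta$ and positive probability. For large $L$ it contains a set $E$ of probability exactly $\theta=(C_\alpha/L)^2$. Then $\log\beta_E=\log L+O(1)$, so
\[
\gamma_E\log L\longrightarrow2\arsinh\alpha-2\log(1-\delta)\qquad(L\to\infty).
\]
For small $\delta$ this gives the second lower bound. In each case a strict inequality between the exponents absorbs the multiplicative constants.
\end{proof}

\begin{remark}
The order $R^{-1}$ requires no optimization at all. If $0\in U_t$, Lemma \ref{lem-exist} gives $|J(u)-J(0)|\le C\sqrt T\|u\|$, so the zero control loses at most $C/R$ per period, whether or not it is an extremal.
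\end{remark}

\begin{remark}\label{rem-coin}
For fair coin tossing and $E=\{1\}$ we have $\kappa=1$, $e=(1,1)/\sqrt2$ and $\phi_t=\beta I_{t+1}$. Then $k^a_t=0$ whenever $I_t=0$. Lemma \ref{lem-ex} remains valid, with the same $k^a$, if $I_t$ is replaced by $1$ in the data for $t\ge1$. The examples then have deterministic coefficients, constant for $0<t<T$.
\end{remark}

\begin{remark}
Requiring the extremal to maximize the Hamiltonian globally does not improve the exponents. Build the example of Lemma \ref{lem-lower} with some $\alpha'>\alpha$, and append a second scalar component with zero boundary values and
\begin{gather*}
f^{(2)}=\alpha'x^{(2)}-y^{(2)},\qquad f^{(2)}(T)=\alpha'x^{(2)},\\
(b^{(2)},\sigma^{(2)})=\big((\alpha'+1/\alpha')u-x^{(2)}\big)e_0-\alpha'\eta^{(2)} .
\end{gather*}
Then $V^{(2)}=\alpha'X^{(2)}$ and $\eta^{(2)}=\alpha'\chi^{(2)}$, which gives $Y_t^{(2)}=u_t$. In the first component replace $\psi(u)$ by $\frac13(\alpha'-\alpha)\psi(y^{(2)})$. The system is monotone with constant $\alpha$, and (\ref{cubic}) holds with $k$ multiplied by $\frac13(\alpha'-\alpha)$. Along $\bar u=0$ the second component of the adjoint vanishes, so $0$ is the unique maximizer of $H-R|u|^2/2$. For large enough $L$, the bound (\ref{lower-power}) therefore persists for such extremals, with $\gamma_E$ computed from $\alpha'$. This exponent tends to the original one as $\alpha'\downarrow\alpha$.
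\end{remark}

\begin{remark}
There is no such threshold for forward systems. Suppose that $x\mapsto(x+b,\sigma)$ is $\vartheta$-Lipschitz with $\vartheta<1$. Bessel's inequality and backward induction give $|(p_t,q_t)|\le L/(1-\vartheta)$ for every noise law. The proof of Lemma \ref{lem-ver} then gives sufficiency for large $R$ on all horizons. The loss found above comes from the forward adjoint variable $k$.
\end{remark}

\section{Higher order variations of the cost functional}

As in \cite{jl18}, perturb an admissible control $\bar u$ at a single time $t_0$:
\[
u_t^\varepsilon=\bar u_t+\varepsilon1_{\{t=t_0\}}\Delta v,\qquad\mathcal J(\varepsilon)=J(u^\varepsilon),\qquad0\le\varepsilon\le1 .
\]
Here $\Delta v$ is $\F_{t_0}$-measurable, $|\Delta v|\le1$ and $\bar u_{t_0}+\Delta v\in U_{t_0}$. The maximum principle rests on the expansion $\mathcal J(\varepsilon)=\mathcal J(0)+\varepsilon\mathcal J'(0)+o(\varepsilon)$. For $\tau=m+\vartheta$, with an integer $m\ge1$ and $0<\vartheta\le1$, put
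\[
[\mathcal J]_\tau=\sum_{i=1}^m\sup_\varepsilon|\mathcal J^{(i)}(\varepsilon)|+\sup_{\varepsilon\ne\varepsilon'}\frac{|\mathcal J^{(m)}(\varepsilon)-\mathcal J^{(m)}(\varepsilon')|}{|\varepsilon-\varepsilon'|^\vartheta}.
\]
A bound on $[\mathcal J]_\tau$ continues the expansion up to a remainder $O(\varepsilon^\tau)$.

\begin{assumption}\label{as-high}
The maps $A$ and $l$ are $C^\infty$ in $(\lambda,u)$. Their derivatives of each positive order are bounded by a deterministic constant independent of $t$ and $T$.
\end{assumption}

\begin{theorem}\label{thm-smooth}
\begin{enumerate}
\item[(i)] Let $\pi_0>0$ and $1<\tau<1+\gamma$. Under Assumptions \ref{as-smooth}, \ref{as-mono} and \ref{as-high}, $[\mathcal J]_\tau\le C$. The constant depends only on $\alpha$, $\tau$, the law of $\xi$ and the bounds on the derivatives of orders $1,\dots,m+1$.
\item[(ii)] Let either $\pi_0>0$, $\alpha<\alpha_0$ and $\tau>1+\gamma$, or $\pi_0=0$, $\alpha>0$ and $\tau>1$. There is a family of problems, one for each $T$, with $n=2$ and $r=1$, which satisfies the same three assumptions with constants independent of $T$, and for which a perturbation at time $0$ has $\sup_T[\mathcal J]_\tau=\infty$.
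\end{enumerate}
\end{theorem}

\begin{proof}
(i) The field $\F_T$ is finite. The map $\mathcal A$ in the proof of Lemma \ref{lem-exist} is smooth, and its derivative is strongly monotone and hence invertible. By the implicit function theorem, $\Theta=(\lambda,u)$ is smooth in $\varepsilon$. Denote its derivatives by $\Theta^{[i]}=(\lambda^{[i]},u^{[i]})$. The process $u^{[1]}$ does not depend on $\varepsilon$, and $u^{[i]}=0$ for $i\ge2$.

The process $\lambda^{[i]}$ solves (\ref{linear}) with $B=A_\lambda(\Theta)$. Its source $s^{[i]}$ is $A_u(\Theta)u^{[1]}$ if $i=1$. If $i\ge2$, it is a finite sum of terms
\begin{equation}\label{faa}
\partial^jA(\Theta)\big[\Theta^{[i_1]},\dots,\Theta^{[i_j]}\big],\qquad2\le j\le i,\quad i_1+\dots+i_j=i,\quad i_1,\dots,i_j\geq 1 .
\end{equation}
Put $\nu_0=\tau+1\in(2,2+\gamma)$, whose conjugate exponent is $\nu_0/\tau$. Write $\mathcal N_\nu(\lambda)=\sum_t\|\lambda_t\|_\nu$. Theorem \ref{thm-green}(b) shows that solutions of (\ref{linear}) satisfy
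\begin{equation}\label{l1}
\mathcal N_\nu(\lambda)\le C\mathcal N_\nu(s),\qquad\nu_0/\tau\le\nu\le\nu_0 .
\end{equation}
Let hats denote the difference of the values at $\varepsilon$ and $\varepsilon'$. We claim that for $1\le i\le m$,
\begin{equation}\label{claim}
\mathcal N_{\nu_0/i}(\Theta^{[i]})\le C,\qquad
\mathcal N_{\nu_0/(i+\vartheta)}(\hat\Theta^{[i]})\le C|\varepsilon-\varepsilon'|^\vartheta .
\end{equation}
All these exponents lie in the range of (\ref{l1}).

For $i=1$ the source is bounded and lives at one time, so the first estimate follows from (\ref{l1}). For $i\geq 2$ it follows by induction, on applying H\"older's inequality to (\ref{faa}). In particular $\|\hat\Theta_t\|_{\nu_0}\le C|\varepsilon-\varepsilon'|$. For $1\le j\le m$ the map $\partial^jA$ is bounded and Lipschitz, so its increment is at most $C|\hat\Theta_t|^\vartheta$. Hence
\begin{equation}\label{incr}
\sup_t\big\|\widehat{\partial^jA}_t\big\|_{\nu_0/\vartheta}\le C|\varepsilon-\varepsilon'|^\vartheta .
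\end{equation}
The difference $\hat\lambda^{[i]}$ solves (\ref{linear}) with $B=A_\lambda(\Theta(\varepsilon))$ and the source $\hat s^{[i]}+\hat A_\lambda\lambda^{[i]}(\varepsilon')$. This source is a sum of products in which exactly one factor is an increment. That factor is either an increment of some $\partial^jA$, or $\hat\Theta^{[i']}$ with $i'<i$. By (\ref{incr}), the induction hypothesis and H\"older's inequality, its $\mathcal N_{\nu_0/(i+\vartheta)}$ norm is at most $C|\varepsilon-\varepsilon'|^\vartheta$. Now (\ref{l1}) gives the second estimate in (\ref{claim}).

The $i$th derivative of $l(t,\Theta_t)$ is a sum of terms (\ref{faa}), with $l$ in place of $A$ and $1\le j\le i$. The same estimates bound these terms and their increments in $\mathcal N_1$, which proves (i).

(ii) Choose $E$ and $\delta$ as in the proof of Theorem \ref{thm-finite} or Theorem \ref{thm-infinite}, so that $\beta_E>1$ and $\tau>1+\gamma_E$. Both inequalities persist when $\alpha$ is replaced by a slightly larger $\alpha'$. In the rest of the proof the objects of Section 4 are built with $\alpha'$. Thus $\theta\beta_E^{1+\tau}>1$.

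Take two copies of the system (\ref{B}), with zero boundary values, and let $a=(c_E,0,\dots,0)$. The control enters only at time $0$, where we add $c_Eu_0e$ to $(b^{(2)},\sigma^{(2)})$. For $1\le t<T$ we add $(\alpha'-\alpha)I_t\cos x^{(2)}$ to $f^{(1)}$. The cost is $l^a(t,\lambda^{(1)})$. This system is monotone with constant $\alpha$, and its derivatives are bounded independently of $T$.

By Lemma \ref{lem-ex}(i), $X_t^{(2)}=u_0k_t^a$. By Lemma \ref{lem-ex}(ii),
\begin{equation}\label{weier}
J(u)=(\alpha'-\alpha)\sum_{t=1}^{T-1}\E\big[K_t\cos(K_tu_0)\big],\qquad
K_t:=I_tk_t^a=\prod_{i<t}\phi_iI_{i+1}.
\end{equation}
Each $K_t$ is bounded and nonnegative, and by (\ref{phi}) we have $K_t\ge\beta_E^t$ with probability $\theta^t$.

Take $U_t=[-1,1]$, $\bar u_0=-1/2$ and $\Delta v=1$, and suppose that $[\mathcal J]_\tau$ is bounded in $T$. Then the central difference of $\mathcal J$ of order $2m$ and step $\omega$ at $\varepsilon=1/2$ is $O(\omega^\tau)$, uniformly in $T$. The corresponding difference of $\cos(Ku_0)$ at $u_0=0$ is $(-4)^m\sin^{2m}(K\omega/2)$. All the terms of (\ref{weier}) therefore contribute with the same sign, and
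\[
\E\big[K_t\sin^{2m}(K_t\omega/2)\big]\le C\omega^\tau\qquad\text{for all }t\ge1,\ 0<\omega\le1/(2m).
\]
For large $t$, average this over $\omega\in(0,\beta_E^{-t})$. On $\{K_t\ge\beta_E^t\}$ the average of $\sin^{2m}(K_t\omega/2)$ is bounded below by a positive constant depending only on $m$. Hence $(\theta\beta_E)^t\le C\beta_E^{-\tau t}$ for all large $t$, which contradicts $\theta\beta_E^{1+\tau}>1$.
\end{proof}

\begin{remark}
Let $\pi_0>0$. The inequality $\gamma>1$ means $\alpha>\sinh(\frac16\log(1/\pi_0))$, so this value is the threshold for a horizon-free bound on the second variation. For fair coin tossing it is about $0.116$. When $E$ is a point of probability $\pi_0$, the cost (\ref{weier}) converges as $T\to\infty$ to the Weierstrass function
\[
(\alpha'-\alpha)\sum_{t\ge1}\beta_E^{-(1+\gamma_E)t}\cos(\beta_E^tu_0).
\]
Hardy \cite{h16} proved that $\sum_tx^t\sin(y^tu)$ has no finite derivative at any $u$ if $0<x<1$ and $xy\ge1$. Below the threshold we can arrange $\gamma_E\le1$. The limiting cost is then $C^1$ and nowhere twice differentiable, although the coefficients are analytic.
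\end{remark}

\begin{remark}
Three cases are not settled here: the endpoint $\tau=1+\gamma$ in Theorem \ref{thm-smooth}, the exact exponent of $G(R)$ when $\pi_0>0$ and $L<C_\alpha\pi_0^{-1/2}$, and the exact exponent for a fixed $L$ when $\pi_0=0$.
\end{remark}

\end{document}
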